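\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gw}{G^{\mathrm{wt}}}
\newcommand{\Gq}{G^{\mathrm{qt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Limits of Learning Transfer Quantities from Data\\ in Multi-Source Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
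Multi-source transfer learning can lower the error on a target task by training on a well-chosen number of samples from each source. The known formulas for the best quantities, and for the best source weights, depend on the unknown target parameter. We answer the question: how much of the gain they promise can be guaranteed from data? Consider a regular $d$-dimensional model with $K$ nearby sources, in the large-sample limit. The largest fraction of the gain of oracle weights that data-driven quantities can guarantee, for all positions of the tasks at once, is exactly $(\frac12-\frac{K+1}{d})_+^2$. For data-driven weights it is exactly $(1-\frac{K+1}{d})_+^2$. Neither value depends on the sample-size ratios, and each is attained by one convex quadratic program. The resulting threshold $d\ge 2K+3$ for quantities is sharp in a strong sense: below it, every rule that avoids negative transfer gains almost nothing on some tasks for which the oracle turns every source sample into a target sample. The formulas extend to general smooth losses, with $(K+1)/d$ replaced by an explicit spectral ratio.
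\end{abstract}

\section{Introduction}

When a target task has few labeled samples, it is natural to train it jointly with samples from related source tasks. The added samples reduce variance and introduce bias. If the bias prevails, the result is worse than training on the target alone, which is called negative transfer.

Zhang et al.~\cite{otqms} turned this trade-off into a formula. They computed the asymptotic Kullback--Leibler (K-L) error of the maximum likelihood estimator trained on the target data and on $n_i$ random samples from source $i$, and they minimized it over the \emph{transfer quantities} $n_1,\dots,n_K$. A later paper does the same for source weights~\cite{uowq}. In both cases the biases of different sources can cancel, so sources that are harmful separately can be useful together. However, the optimum is an oracle: it depends on the parameter that is being learned. The accompanying algorithms substitute an estimate, and the error formulas no longer apply once they do so. This leaves the question: \textit{how much of the oracle's gain can be guaranteed when the transfer quantities are computed from the training data?}

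In this work we answer the question exactly. We measure a rule by the worst-case ratio between its gain over target-only training and the gain of the oracle. A positive ratio means that the rule never causes negative transfer and that it benefits in proportion whenever the oracle does. Table~\ref{tab} lists the results for likelihood models. Our contributions are as follows.
\begin{itemize}
\item[a)] We determine the optimal ratio to oracle weighting for quantities, for weights, and for averages of several subsampled fits. One formula covers every dimension, number of sources, sample-size ratio and noise covariance (Theorem~\ref{thm:main}).
\item[b)] We show that a fixed fraction of the gain of the quantities of~\cite{otqms} can be guaranteed if and only if $d\ge2K+3$, and that the fraction tends to one if and only if $K/d\to0$ (Theorem~\ref{thm:qt}). For $d\le 2K+2$, avoiding negative transfer can cost the entire gain (Theorem~\ref{thm:nothing}).
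\item[c)] We give an algorithm that attains the optimal ratio without sample splitting or tuning. For likelihood models it replaces $d$ by $d-2K-2$ in the objective of~\cite{otqms}. The guarantee and the impossibility results both carry over to smooth empirical risk minimization (Theorem~\ref{thm:lan}).
\end{itemize}

\begin{table}[t]
\centering
\caption{\textbf{The best guaranteed fraction of the oracle gain}, for $K$ sources and a $d$-dimensional likelihood model. Here $\delta=(K+1)/d$.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
\textbf{Learner chooses} & \textbf{Oracle chooses} & \textbf{Fraction} & \textbf{Positive iff}\\
\midrule
weights & weights & $(1-\delta)_+^2$ & $d\ge K+2$\\
quantities & weights & $\frac14(1-2\delta)_+^2$ & $d\ge 2K+3$\\
quantities & quantities & between $\frac14(1-2\delta)_+^2$ and $(1-2\delta)_+^2$ & $d\ge 2K+3$\\
\bottomrule
\end{tabular}
\end{table}

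\section{Related Work}

Two lines of research are closest. The first studies adaptation to unknown source biases. Blanchard et al.~\cite{bfm} construct convex weights that approach an oracle as the effective dimension grows. Chakraborty and Maity~\cite{cm} study the worst-case ratio of \emph{risks}. They find its order for fixed $K$ and show that it is unbounded for $K\ge2$ as the sources grow. Wang and Lin~\cite{wl} and Jing et al.~\cite{jing} prove that shrinkage toward one source, or one pooled source, avoids negative transfer, and \cite{jing} reaches a multi-source oracle under a separation condition. These works do not give an exact minimax constant or treat subsampling. Our guarantee needs no separation and includes bias cancellation.

The second line is Stein estimation. For one source, our weighting rule is a truncated form of the estimator of Green and Strawderman~\cite{gs}, and its dimension condition is that of Bock~\cite{bock75}. The constant $d-K-1$ is due to Efron and Morris~\cite{em}, whose relative savings loss is a Bayesian form of our criterion. For isotropic noise and unconstrained signed weights, the fraction $(1-\frac{K+1}{d})^2$ can be attained by combining the risk identity of their estimator~\cite{em,ms} with Jensen's inequality. What is new here is the whole theory for quantities, the treatment of constrained weights under general covariance, and the matching converse. Appendix~\ref{app:related} credits the techniques we borrow.

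\section{Problem Formulation}

There is one target task with $N_0$ samples and there are $K$ source tasks with $N_1,\dots,N_K$ samples. Task $i$ has parameter $\theta_i\in\R^d$. As in~\cite{otqms}, the parameters differ by $O(N_0^{-1/2})$, and $N_i/N_0\to\nu_i\in(0,\infty)$. We first work in the Gaussian limit of this regime, which Theorem~\ref{thm:lan} justifies. After centering and rescaling, the parameters become $h=(h_0,\dots,h_K)$, and the separate fits of the tasks become independent vectors
\[
X\sim\cN(h_0,V),\qquad Y_i\sim\cN(h_i,V/\nu_i),\quad i=1,\dots,K.
\]
The generalization error of an estimate $\hat h$, multiplied by $2N_0$, becomes $\E|\hat h-h_0|^2$. The matrix $V\succ0$ is known. It equals $I$ for a well-specified likelihood with K-L error. Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues, put $\lambda_j=0$ for $j>d$, and define
\begin{equation}
\tau=\tr V,\qquad \delta=\frac{\lambda_1+(\lambda_1+\dots+\lambda_K)}{\tau}.
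\end{equation}
For $V=I$ and $K\le d$, we have $\tau=d$ and $\delta=(K+1)/d$.

We describe quantities by their shares $w_i=n_i/(N_0+s)$, where $s=\sum_in_i$, and we write $W=\one^Tw$. The constraints $0\le n_i\le N_i$ become the polytope
\[
\cW=\{w\in\R^K:\ 0\le w_i\le\nu_i(1-W)\text{ for all }i\}.
\]
Let $D$ and $\Delta$ be the $d\times K$ matrices with columns $Y_i-X$ and $h_i-h_0$, and set
\[
\Sigma=\one\one^T+\operatorname{diag}(1/\nu_i),\qquad v(w)=W-w^T\Sigma w=\sum_iw_i(1-W-w_i/\nu_i).
\]
With $C_\nu=1+1/\min_i\nu_i$, we have $\max\{0,W-C_\nu W^2\}\le v(w)\le W$ on $\cW$.

A \emph{rule} chooses $w\in\cW$ from $(X,Y_1,\dots,Y_K)$, measurably and possibly at random. The trained model is
\begin{equation}\label{eq:est}
\hat h=X+Dw+\sqrt{\beta v(w)}\,Z,\qquad Z\sim\cN(0,V)\text{ independent of everything else.}
\end{equation}
The last term is the noise of subsampling, and $\beta\in[0,1]$ specifies the training scheme:
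\begin{itemize}
\item $\beta=1$: train on $n_i$ uniformly drawn samples of source $i$, as in~\cite{otqms};
\item $\beta=1/B$: average $B$ such fits with independently drawn subsets;
\item $\beta=0$: use every sample of source $i$ with weight $n_i/N_i$.
\end{itemize}
With $g=Dw$, the \emph{gain} of a rule over target-only training is
\begin{equation}\label{eq:gain}
G_\beta(w;h)=\tau-\E|\hat h-h_0|^2=\E\big[2\ip{g}{h_0-X}-|g|^2-\beta\tau v(w)\big].
\end{equation}
A rule is \emph{safe} if $G_\beta(w;h)\ge0$ for all $h$. The best constant $w$, for $\beta=0$ and $\beta=1$ respectively, has gain
\begin{equation}\label{eq:oracles}
\Gw(h)=\max_{w\in\cW}\{2\tau W-|\Delta w|^2-\tau w^T\Sigma w\},\qquad
\Gq(h)=\max_{w\in\cW}\{\tau W-|\Delta w|^2\}.
\end{equation}
For $V=I$, the second problem is the optimization of~\cite{otqms} written in the variables $w$. Halving the optimal weights shows that $0<\Gw/4\le\Gq\le\Gw$.

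\section{Theoretical Analysis and Algorithm}

We first define our measure of a rule. We then give the results for one source and for several sources, and finally the algorithm for general models.

\begin{definition}[Learnable fraction]
With suprema taken over all rules, let
\[
\Gamma_\beta=\sup_{w}\inf_h\frac{G_\beta(w;h)}{\Gw(h)},\qquad
\Gamma^{\mathrm{qt}}=\sup_{w}\inf_h\frac{G_1(w;h)}{\Gq(h)}.
\]
\end{definition}

\subsection{Single-Source Transfer Learning}

Stein's phenomenon makes safe weighting useful from dimension three onward. For transfer quantities, the critical dimension is five.

\begin{proposition}[a special case of Theorems~\ref{thm:main} and~\ref{thm:nothing}]
Let $K=1$, $V=I$ and $\beta=1$. If $d\le4$, every safe rule has zero gain at every $h$. If $d\ge5$, put $\tilde t=|Y_1-X|^2/(N_0(d-4))$. Then the quantity
\[
\hat n_1=\begin{cases}N_1,&N_0\tilde t\le 1/2,\\[2pt] \min\Big(N_1,\dfrac{N_0}{2N_0\tilde t-1}\Big),&N_0\tilde t>1/2\end{cases}
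\]
has gain at least $(\frac12-\frac2d)^2\,\Gw(h)$ at every $h$, and no rule guarantees a larger fraction.
\end{proposition}

In the original units, $\tilde t=(\hat\theta_1-\hat\theta_0)^TJ(\hat\theta_1-\hat\theta_0)/(d-4)$, where $J$ is the Fisher information. Thus $\hat n_1$ is the formula of~\cite{otqms} with estimated parameters and with $d-4$ in place of $d$.

\subsection{Multi-Source Transfer Learning}

The following theorem is our main result.

\begin{theorem}[proved in Appendix~\ref{app:main}]\label{thm:main}
For all $d,K,V,\nu_1,\dots,\nu_K$ and all $\beta\in[0,1]$,
\begin{equation}
\Gamma_\beta=\Big(1-\frac\beta2-\delta\Big)_+^2 .
\end{equation}
When this value is positive, it is attained by
\begin{equation}\label{eq:rule}
\hat w=\argmax_{w\in\cW}\{cW-|Dw|^2\},\qquad c=\tau(2-\beta-2\delta).
\end{equation}
Moreover, if $V=I$ and $d\ge2$, no estimator of any form guarantees a larger fraction of $\Gw$ than $\Gamma_0$.
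\end{theorem}

The term $\beta/2$ is the price of subsampling, and $\delta$ is the price of not knowing the tasks. Because the two prices add, subsampling doubles the number of dimensions needed per source. The ratio $\delta$ can be large even when $d$ is huge, namely when a few directions carry much of the noise. For $\beta=0$, the same proof applies with the simplex $\{w\ge0,\,W\le1\}$ in place of $\cW$, which corresponds to the unbounded sample weights of~\cite{uowq}.

We next compare data-driven quantities with the optimal quantities themselves.

\begin{theorem}[proved in Appendix~\ref{app:qt}]\label{thm:qt}
For all $d,K,V,\nu_1,\dots,\nu_K$,
\[
\tfrac14(1-2\delta)_+^2\le\Gamma^{\mathrm{qt}}\le(1-2\delta)_+^2 .
\]
If $\delta\le1/100$, an explicit rule also gives $\Gamma^{\mathrm{qt}}\ge(1-8\sqrt\delta)^2$. Hence $\Gamma^{\mathrm{qt}}>0$ if and only if $\delta<1/2$. Along any sequence of problems, $\Gamma^{\mathrm{qt}}\to1$ if and only if $\delta\to0$.
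\end{theorem}

A worst-case ratio could vanish merely because of tasks on which there is little to gain. The next theorem shows that the failure is more serious. Let $P=\sum_i\nu_i/(1+\sum_i\nu_i)$. For $V=I$, the largest possible oracle gain is $dP$, which is the gain from replacing every source sample by a target sample.

\begin{theorem}[proved in Appendix~\ref{app:nothing}]\label{thm:nothing}
Let $V=I$, $\beta=1$ and $d\le2K+2$. For every safe rule $w$ and every $\varepsilon>0$, there is an $h$ with
\[
\Gq(h)\ge dP-\varepsilon\qquad\text{and}\qquad G_1(w;h)\le\varepsilon .
\]
If $K=1$, then $G_1(w;h)=0$ for all $h$.
\end{theorem}

In these hard instances the sources surround the target and their biases cancel. Finally, we determine when the correction of the constant in~\eqref{eq:rule} is needed for safety.

\begin{proposition}[proved in Appendix~\ref{app:plug}]\label{prop:plug}
Let $\beta=1$ and $K\le d$. The plug-in rule $\argmax_{w\in\cW}\{\tau W-|Dw|^2\}$ is safe if and only if $\delta\le1/4$. For $V=I$, this means $d\ge4K+4$.
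\end{proposition}

For example, with five sources and $V=I$, a positive fraction can be guaranteed by weights from $d=7$ and by quantities from $d=13$. Plug-in quantities become safe only at $d=24$.

\subsection{Practical Algorithm}\label{sec:alg}

Algorithm~\ref{alg} implements~\eqref{eq:rule} for a loss $\ell(\theta,x)$. In the variables $w$ the problem is one convex quadratic program, so no search over the total quantity is needed.

\begin{algorithm}[h]
\caption{Data-driven transfer quantities}\label{alg}
\begin{algorithmic}[1]
\STATE Fit $\hat\theta_0,\dots,\hat\theta_K$ separately by empirical risk minimization.
\STATE On the target sample at $\hat\theta_0$, compute the mean Hessian $\hat H$ and the gradient covariance $\hat C$. If $\hat H\not\succ0$, return $\hat\theta_0$.
\STATE Compute $c=\tau(2-\beta-2\delta)$ from $\hat V=\hat H^{-1/2}\hat C\hat H^{-1/2}$. For a well-specified likelihood, $\hat V=I$ may be used. If $c\le0$, return $\hat\theta_0$.
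\STATE Solve \eqref{eq:rule} with $\nu_i=N_i/N_0$ and with columns $\sqrt{N_0}\,\hat H^{1/2}(\hat\theta_i-\hat\theta_0)$ for $D$.
\STATE Set $n_i=\lfloor N_0\hat w_i/(1-\one^T\hat w)\rfloor$, and train jointly under the scheme $\beta$.
\end{algorithmic}
\end{algorithm}

We analyze the algorithm under the following conditions, with $d$ and $K$ fixed and $N_0\to\infty$.
\begin{itemize}
\item[(A1)] The parameter set $\Theta$ is compact and convex. On an open ball containing $\Theta$, the loss and its $\theta$-derivatives up to some order $r>d/2+3$ are bounded uniformly in $(\theta,x)$.
\item[(A2)] For a base law $P_*$, the risk $\cL=\E_*\ell$ has a unique minimizer $\theta_*$ on $\Theta$. It is an interior point with Hessian $H\succ0$, and $\psi=-H^{-1/2}\nabla\ell(\theta_*,\cdot)$ has covariance $V\succ0$.
\item[(A3)] The samples are independent. Those of task $i$ have $P_*$-density $1+\phi_i/\sqrt{N_0}+O(1/N_0)$, uniformly in $x$, with $\phi_i$ bounded. We put $h_i=\E_*[\phi_i\psi]$.
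\end{itemize}
We call the tasks \emph{canonical} if $\phi_i=h_i^TV^{-1}\psi$. Let $\cL_0$ be the target risk, and let $\cE=\cL_0(\hat\theta)-\min_\Theta\cL_0$ be the excess risk of the trained model.

As an example, take a smooth identifiable model on a finite alphabet with positive probabilities and nonsingular Fisher information $J$. Use the log-loss and let $\theta_i=\theta_*+(N_0J)^{-1/2}h_i$. Then the tasks are canonical, $V=I$, and $\E\cE$ is the K-L measure of~\cite{otqms}.

\begin{theorem}[proved in Appendix~\ref{app:lan}]\label{thm:lan}
Assume (A1)--(A3), and let $\beta\in\{0,1,\frac12,\frac13,\dots\}$.
\begin{enumerate}
\item[(i)] If deterministic shares converge to $w$, then $2N_0\E\cE\to\tau-G_\beta(w;h)$.
\item[(ii)] If $\delta<1-\beta/2$, Algorithm~\ref{alg} satisfies
\[
\lim 2N_0\E\cE=\tau-G_\beta(\hat w;h)\le\tau-(1-\beta/2-\delta)^2\,\Gw(h).
\]
\item[(iii)] Let the quantities be arbitrary randomized functions of all the samples. Then there are a subsequence and a single rule $w$ such that $2N_0\E\cE\to\tau-G_\beta(w;h)$ along the subsequence, for all canonical tasks.
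\end{enumerate}
\end{theorem}

By (iii), our impossibility results cover cross-validation and every other way of choosing quantities, provided the final subsets are drawn uniformly after the choice. This includes the dynamic strategy of~\cite{otqms} when each round is trained to convergence.

\section{Conclusion}

We determined exactly how much of the gain of oracle weighting can be guaranteed from data in multi-source transfer learning. The answer is $(1-\beta/2-\delta)_+^2$, and one quadratic program attains it. For likelihood models, a fixed fraction of the gain of the optimal transfer quantities can be learned precisely when $d\ge2K+3$, and almost all of it precisely when $K\ll d$.

\begin{thebibliography}{99}\small
\bibitem{otqms} Q.~Zhang, H.~Fu, G.~Huang, Y.~Liang, C.~Chu, T.~Peng, Y.~Wu, Q.~Li, Y.~Li, S.-L.~Huang. A high-dimensional statistical method for optimizing transfer quantities in multi-source transfer learning. NeurIPS, 2025. arXiv:2502.04242.
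\bibitem{uowq} Q.~Zhang, C.~Chu, H.~Fu, T.~Peng, Y.~Wu, G.~Huang, Y.~Li, S.-L.~Huang. Unified optimization of source weights and transfer quantities in multi-source transfer learning: an asymptotic framework. arXiv:2601.10779, 2026.
\bibitem{bfm} G.~Blanchard, J.-B.~Fermanian, H.~Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.
\bibitem{cm} A.~Chakraborty, S.~Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
\bibitem{wl} R.~Wang, X.~Lin. Divide-and-shrink: an efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981, 2026.
\bibitem{jing} W.~Jing, X.~Chen, Y.~Duan, K.~Wang, Y.~Zhang. Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615, 2026.
\bibitem{gs} E.~J.~Green, W.~E.~Strawderman. A James--Stein type estimator for combining unbiased and possibly biased estimators. \emph{J. Amer. Statist. Assoc.} 86, 1991.
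\bibitem{bock75} M.~E.~Bock. Minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 3, 1975.
\bibitem{em} B.~Efron, C.~Morris. Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika} 59, 1972.
\bibitem{ms} T.~Matsuda, W.~E.~Strawderman. Estimation under matrix quadratic loss and matrix superharmonicity. \emph{Biometrika} 109, 2022.
\bibitem{tong} X.~Tong, X.~Xu, S.-L.~Huang, L.~Zheng. A mathematical framework for quantifying transferability in multi-source transfer learning. NeurIPS, 2021.
\bibitem{reznik} Y.~A.~Reznik. The optimal discounting parameter of the power prior under predictive log-loss. arXiv:2608.12159, 2026.
\bibitem{bartz} D.~Bartz, J.~H\"ohne, K.-R.~M\"uller. Multi-target shrinkage. arXiv:1412.2041, 2014.
\bibitem{bock82} M.~E.~Bock. Employing vague inequality information in the estimation of normal mean vectors. In \emph{Statistical Decision Theory and Related Topics III}, 1982.
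\bibitem{hansen} B.~E.~Hansen. Efficient shrinkage in parametric models. \emph{J. Econometrics} 190, 2016.
\bibitem{stein} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
\bibitem{mw} M.~Meyer, M.~Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 2000.
\bibitem{blyth} C.~R.~Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{brown} L.~D.~Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 1971.
\bibitem{bickel} P.~J.~Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1981.
\bibitem{gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
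\bibitem{hajek} J.~H\'ajek. Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 1960.
\bibitem{vdv} A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\appendix

\section{Extended Related Work}\label{app:related}

\textbf{Transfer and shrinkage.} Oracle source weights appear in~\cite{tong}. That oracle weighting improves on oracle subsampling is shown in~\cite{uowq,reznik}. Quadratic programs for shrinkage toward several targets appear in~\cite{bartz}, shrinkage toward polyhedra in~\cite{bock82}, and local asymptotic analysis of shrinkage in~\cite{hansen}.

\textbf{Techniques.} Our guarantees rest on Stein's identity~\cite{stein}, with derivatives computed face by face as in~\cite{mw}. Our converses use diffuse priors, following Blyth~\cite{blyth} and Brown~\cite{brown}. Rescaling a prior to obtain a variational problem follows Bickel~\cite{bickel}. The test functions are modeled on the near-extremizers of Hardy's inequality.

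\section{Proofs}

Throughout, we choose coordinates in which $V=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We state the key lemma in a form that also serves Theorem~\ref{thm:qt}. For $\rho\in[0,1)$, define
\[
\mu=\min\Big\{\tau,\ \inf_{a\perp\one,\,a\ne0}\frac{|Da|^2}{a^T\Sigma a}\Big\},\qquad
A=D^TD-\rho\mu\Sigma,\qquad Q(u)=u^TAu .
\]
For $a\perp\one$ we have $Da=\sum_ia_iY_i$, so neither $\mu$ nor $Q(a)$ depends on $X$.

\begin{lemma}\label{lem:key}
Let $K\le d$ and $c>0$. Almost surely, $\Psi(w)=cW-Q(w)$ has a unique maximizer $w$ on $\cW$. It satisfies $Q(w)\le cW/2$ and
\[
\E\ip{Dw}{h_0-X}\ge\tau(1-\kappa\delta)\,\E W,
\]
where $\kappa=1$ if $\rho=0$, and $\kappa=(1-\rho)^{-1}+1+2\tau/c$ otherwise.
\end{lemma}

\begin{proof}
Condition on the $Y_i$, which are affinely independent almost surely. Then $Q(a)\ge(1-\rho)|Da|^2>0$ for every nonzero $a\perp\one$.

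\emph{Step 1: quadratic growth.} Let $w$ be a maximizer. Small positive vectors give $\Psi>0$, so $W>0$. Put $\sigma(u)=2w^TAu-c\one^Tu$. First-order optimality gives $\sigma(u)\ge0$ for $u\in\cW-w$. The choice $u=-w$ gives $Q(w)\le cW/2$.

For any $u\in\R^K$, write $U=\one^Tu$ and $a=u-(U/W)w$, so that $a\perp\one$. Expanding $Q(a)$ gives
\begin{equation}\label{eq:Q}
Q(u)=Q(a)+\frac UW\big(\sigma(u)+cU\big)-\frac{U^2}{W^2}Q(w)\ \ge\ Q(a)+\frac{cU^2}{2W}+\frac UW\sigma(u).
\end{equation}
If $w+u\in\cW$, then $W+U\ge0$, and therefore
\[
\Psi(w)-\Psi(w+u)=\sigma(u)+Q(u)\ge Q(a)+\frac{cU^2}{2W}\ge c_0|u|^2 .
\]
Here $c_0>0$ does not depend on $X$, because $W\le1$ and $|u|\le|a|+|U|$. Thus the maximizer is unique. If $w'$ maximizes the objective $\Psi'$ at another point $X'$, adding the two growth inequalities gives
\[
2c_0|w-w'|^2\le(\Psi-\Psi')(w)-(\Psi-\Psi')(w')\le2\|A-A'\|\,|w-w'|.
\]
Hence $w$ and $g=Dw$ are locally Lipschitz in $X$.

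\emph{Step 2: the derivative.} Let $F$ be the direction space of the smallest face of $\cW$ containing $w$. Then $\sigma=0$ on $F$, so \eqref{eq:Q} gives
\begin{equation}\label{eq:face}
Q(u)\ge Q(a)+\frac{cU^2}{2W}\qquad(u\in F).
\end{equation}
In particular, $Q$ is positive definite on $F$. Let the columns of $S$ be a basis of $F$, and put $M=S(S^TAS)^{-1}S^T$, with $M=0$ if $F=\{0\}$.

On the set of $X$ that produce a given face, $w$ is the point of its affine hull that solves $S^T(2Aw-c\one)=0$. This solution is smooth in $X$ on the open set where $S^TAS\succ0$. Two locally Lipschitz maps that agree on a measurable set have the same derivative almost everywhere on it, so we may differentiate this equation. Replacing $X$ by $X-\epsilon z$ changes $D$ by $\epsilon z\one^T$. To first order, it changes $A$ by $\epsilon(\one z^TD+D^Tz\one^T)$ and $w$ by $-\epsilon M(\one g^Tz+WD^Tz)$. Hence, almost everywhere,
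\begin{equation}\label{eq:jac}
\cJ:=-\frac{\partial g}{\partial X}=WI-W\,DMD^T-DM\one\,g^T .
\end{equation}

\emph{Step 3: the trace.} We claim that
\begin{equation}\label{eq:kappa}
|g|^2\le\kappa cW/2,\qquad |Du|^2\le\kappa Q(u)\quad(u\in F).
\end{equation}
For $\rho=0$ this is immediate. For $\rho>0$, the bound $w^T\Sigma w\le W$ gives $|g|^2\le Q(w)+\tau W\le(1+2\tau/c)\,cW/2$. Consequently,
\[
|Du|\le|Da|+\frac{|U||g|}{W}\le(1-\rho)^{-1/2}Q(a)^{1/2}+\Big(1+\frac{2\tau}c\Big)^{1/2}\Big(\frac{cU^2}{2W}\Big)^{1/2},
\]
and the Cauchy--Schwarz inequality with \eqref{eq:face} proves the claim.

By \eqref{eq:kappa}, the positive semidefinite matrix $DMD^T$ has norm at most $\kappa$. Its rank is at most $K$, so $\tr(VDMD^T)\le\kappa(\lambda_1+\dots+\lambda_K)$. Next, the vector $u=M\one\in F$ satisfies $Q(u)=U$, so \eqref{eq:face} gives $Q(u)\le2W/c$. By \eqref{eq:kappa}, it follows that $|DM\one|\,|g|\le\kappa W$. Substituting into \eqref{eq:jac} gives
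\[
\tr(V\cJ)\ge W\big(\tau-\kappa(\lambda_1+\dots+\lambda_K)-\kappa\lambda_1\big)=\tau(1-\kappa\delta)W .
\]
These bounds also show that $g$ and $\cJ$ are bounded by constants. Stein's identity for Lipschitz maps gives $\E\ip{g}{h_0-X}=\E\tr(V\cJ)$, which proves the lemma.
\end{proof}

\paragraph{Achievability.} Suppose that $b=1-\beta/2-\delta>0$, which implies $K<d$. Apply Lemma~\ref{lem:key} with $\rho=0$ and $c=2\tau b$. By \eqref{eq:gain} and $v\le W$,
\[
G_\beta(\hat w;h)\ge\E\big[c\,\one^T\hat w-|D\hat w|^2\big]=\E\max_{w\in\cW}\{cW-|Dw|^2\}.
\]
Let $w^*$ attain $\Gw(h)$, and evaluate the maximand at $bw^*\in\cW$. Since $\E|Dw^*|^2=|\Delta w^*|^2+\tau w^{*T}\Sigma w^*$, the expectation of the result is exactly $b^2\Gw(h)$.

\paragraph{Converse.} For $1\le k\le\min(K,d)$, split $\xi\in\R^d$ into $y=(\xi_2,\dots,\xi_k)$ and $x=(\xi_1,\xi_{k+1},\dots,\xi_d)$. The coordinates of $x$ keep their indices, and we also write $V$ for its diagonal blocks. We place the sources in the $(k-1)$-dimensional subspace $\{x=0\}$. Put $\zeta=\max_i|Y_i-h_i|$, whose law does not depend on $h$.

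\begin{lemma}\label{lem:conv}
Suppose that a rule satisfies $G_\beta\ge\gamma\Gw$ for all $h$, or $G_\beta\ge4\gamma\Gq$ for all $h$, where $\gamma>0$. Then every smooth $f(x)\ge0$ with compact support in $\{x\ne0\}$ satisfies
\begin{equation}\label{eq:hardy1}
\gamma\tau^2\int\frac{f^2}{|x|^2}\,dx\le\int\frac{\big(-2\ip{Vx}{\nabla f}-\beta\tau f/2\big)_+^2}{|x|^2}\,dx .
\end{equation}
If an arbitrary estimator has gain at least $\gamma\Gw$ for all $h$, the same holds with $4\int|V\nabla f|^2\,dx$ on the right.
\end{lemma}

\begin{proof}
Let $\eta(y)\ge0$ be smooth with compact support and $\int\eta^2=1$. If $k=1$, omit $\eta$. Put $q(\xi)=f(x)\eta(y)$ and $p=q^2$. Since $K\ge k$, there are points $a_1,\dots,a_K\in\{x=0\}$ whose convex hull contains the support of $\eta$. Set $h_i=Ra_i$ and $h_0=R\xi$. We integrate over $\xi$ against $p$ and let $R\to\infty$.

\emph{The oracles.} For $\xi$ in the support of $p$, choose a probability vector $\alpha$ such that $\sum_i\alpha_ia_i$ is the projection of $\xi$ onto $\{x=0\}$. Then $w=W\alpha$ has $|\Delta w|=WR|x|$. The choices $W=\tau/(R|x|)^2$ and $W=\tau/(2R^2|x|^2)$ are feasible for large $R$. They give, uniformly on the support,
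\begin{equation}\label{eq:orlim}
R^2\Gw\ge\tau^2/|x|^2-o(1),\qquad 4R^2\Gq\ge\tau^2/|x|^2 .
\end{equation}

\emph{The rule.} Let $\varphi_R$ be the density of $\cN(0,V/R^2)$, and let $p_R=p*\varphi_R$. We use the identity $\int(\xi'-\xi)\varphi_R(\xi-\xi')p(\xi')\,d\xi'=R^{-2}V\nabla p_R(\xi)$. With \eqref{eq:gain} and Fubini's theorem, it gives
\begin{equation}\label{eq:bayes}
R^2\!\int G_\beta\,p\,d\xi=\E\int I_R\,d\xi,\qquad
I_R=2\ip{Rg}{V\nabla p_R}-\big(|Rg|^2+\beta\tau R^2v(w)\big)p_R .
\end{equation}
Here the rule is evaluated at $X=R\xi$, and $\E$ is over the $Y_i$ and the rule's randomness. Completing the square and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dom}
I_R\le|V\nabla p_R|^2/p_R\le4|V\nabla q|^2*\varphi_R .
\end{equation}
The right side is uniformly bounded and converges in $L^1$ to $4|V\nabla q|^2$, which vanishes on $\{q=0\}$.

Now fix $\xi$ with $q(\xi)>0$, and put $\Omega=R^2W$. The $x$-component of $Rg$ is $\Omega(z-x)$ for some $|z|\le\zeta/R$. Also, $R^2v(w)\ge\Omega-C_\nu\Omega^2/R^2$. Maximizing freely over the $y$-component of $Rg$ gives
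\[
I_R\le\frac{|V\nabla_yp_R|^2}{p_R}+\sup_{\Omega\ge0,\ |z|\le\zeta/R}\Big\{\Omega\big(2\ip{z-x}{V\nabla_xp_R}-\beta\tau p_R\big)-\Omega^2\Big(|z-x|^2-\frac{\beta\tau C_\nu}{R^2}\Big)p_R\Big\}.
\]
For fixed $\zeta$, the right side converges to
\[
4|V\nabla_yq|^2+\big(-2\ip{Vx}{\nabla_xq}-\beta\tau q/2\big)_+^2\big/|x|^2 .
\]
By \eqref{eq:dom}, the reverse Fatou lemma applies on the bounded set $\{q>0\}$, and the complement contributes at most $o(1)$. Combining this with \eqref{eq:orlim} proves \eqref{eq:hardy1} with the extra term $4\int f^2\int|V\nabla\eta|^2$ on the right. Dilating $\eta$ sends this term to zero.

For an arbitrary estimator, put $g=\hat h-X$ and $\beta=0$. Its risk is at most $\tau$, so \eqref{eq:bayes} and \eqref{eq:dom} remain valid. Integrating \eqref{eq:dom} and dilating $\eta$ proves the last claim.
\end{proof}

We now choose $f$. Take $k=\min(K,d)$, and put $r_j=\lambda_j/\lambda_1$ for $j>k$ and $r=\sum_{j>k}r_j$. Then $\lambda_1(r-1)=\tau(1-\delta)$. Let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)$. For $T>0$, define
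\[
f(x)=x_1^{(1-r)/2}\,\chi\Big(\frac{\log x_1}{T}\Big)\prod_{j>k}\chi\big(x_jx_1^{-r_j}\big)\quad\text{for }x_1>0,
\]
and $f=0$ otherwise. Let $\tilde f$ be the same expression with the first $\chi$ replaced by $\chi'$. The operator $\ip{Vx}{\nabla}$ annihilates each $x_jx_1^{-r_j}$. Therefore
\[
-2\ip{Vx}{\nabla f}-\beta\tau f/2=\tau(1-\beta/2-\delta)f-(2\lambda_1/T)\tilde f .
\]
On the support of $f$ we have $x_1\le|x|\le\sqrt d\,x_1$. A change of variables shows that $\int f^2/x_1^2$ and $\int\tilde f^2/x_1^2$ are both positive constant multiples of $T$. Thus \eqref{eq:hardy1} and the triangle inequality in $L^2(|x|^{-2}dx)$ give
\begin{equation}\label{eq:final}
\sqrt\gamma\le(1-\beta/2-\delta)_++O(1/T).
\end{equation}
Let $T\to\infty$. Since the rule $w=0$ shows that $\Gamma_\beta\ge0$, this proves the formula for $\Gamma_\beta$.

Finally, consider an arbitrary estimator with $V=I$ and $d\ge2$. Take $k=\min(K,d-1)$, so that $x$ has dimension $m=d-k+1\ge2$, and take $f=|x|^{-(m-2)/2}\chi(T^{-1}\log|x|)$. The last claim of Lemma~\ref{lem:conv} and the same triangle inequality give $d\sqrt\gamma\le m-2+O(1/T)$. Since $m-2=(d-K-1)_+$, we conclude that $\gamma\le\Gamma_0$. \qed

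\subsection{Proof of Theorem~\ref{thm:qt}}\label{app:qt}

Since $\Gq\le\Gw$, we have $\Gamma^{\mathrm{qt}}\ge\Gamma_1=\frac14(1-2\delta)_+^2$. The upper bound is \eqref{eq:final} with $\beta=1$, under the second hypothesis of Lemma~\ref{lem:conv}.

Now let $\delta\le1/100$. We use the rule $\hat w$ of Lemma~\ref{lem:key} with
\[
\rho=1-\sqrt\delta,\qquad c=\tau(1-3\sqrt\delta).
\]
Then $\kappa\le\delta^{-1/2}+4$, so $2\kappa\delta\le3\sqrt\delta$. By \eqref{eq:gain}, the lemma and $\rho\mu\le\tau$,
\[
G_1(\hat w;h)\ge\E\big[\tau(1-2\kappa\delta)\one^T\hat w-|D\hat w|^2+\tau\hat w^T\Sigma\hat w\big]\ge\E\max_{w\in\cW}\Psi(w).
\]
For constant $w\in\cW$,
\[
\E\Psi(w)=cW-|\Delta w|^2-(\tau-\rho\E\mu)\,w^T\Sigma w\ge(c-\tau+\rho\E\mu)W-|\Delta w|^2 .
\]
We show below that $\E\mu\ge\tau(1-4\sqrt\delta)$. The coefficient of $W$ is then at least $b\tau$, where $b=1-8\sqrt\delta\in(0,1)$. Taking $w$ to be $b$ times the maximizer in $\Gq(h)$ gives $G_1(\hat w;h)\ge b^2\Gq(h)$.

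It remains to bound $\E\mu$. If $K=1$, then $\mu=\tau$. Otherwise, let the columns of $S$ be a $\Sigma$-orthonormal basis of $\one^\perp$. Then $DS=\Delta S+V^{1/2}\mathsf Z$ for a standard Gaussian $d\times(K-1)$ matrix $\mathsf Z$, and $\sqrt\mu=\min\{\sqrt\tau,\sigma_{\min}(DS)\}$.

Let $\Pi$ project onto the orthogonal complement of the columns of $\Delta S$ and the first $K$ coordinate vectors. Then
\[
\tr(\Pi V\Pi)\ge\tau(1-2\delta),\qquad\|\Pi V\Pi\|\le\lambda_{K+1}\le\delta\tau/K,
\]
and $\sigma_{\min}(DS)\ge\varsigma:=\sigma_{\min}(\Pi V^{1/2}\mathsf Z)$. Let $t$ be the norm of the first column of $\Pi V^{1/2}\mathsf Z$, so that $\varsigma\le t$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}t\le\delta\tau$, and hence $\sqrt\tau(1-3\delta)\le\E t\le\sqrt\tau$.

Gordon's inequality~\cite{gordon} states that $\E\sigma_{\min}(C\mathsf Z)\ge\E|Cz|-\|C\|\sqrt{K-1}$ for any fixed matrix $C$, where $z$ is a standard Gaussian vector. Thus $\E\varsigma\ge\E t-\sqrt{\delta\tau}$. Moreover, $\E(\varsigma-\sqrt\tau)_+\le\E(t-\E t)_+\le\frac12\sqrt{\delta\tau}$. Therefore
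\[
\E\sqrt\mu\ge\sqrt\tau\big(1-3\delta-\tfrac32\sqrt\delta\big)\ge\sqrt\tau(1-2\sqrt\delta),
\]
and Jensen's inequality gives the required bound. \qed

\subsection{Proof of Theorem~\ref{thm:nothing}}\label{app:nothing}

Use the coordinates $(x,y)$ of Appendix~\ref{app:main} with $k=\min(K,d)$. The dimension $m=d-k+1$ of $x$ satisfies $m-2\le d/2$. Place the sources anywhere in $\{x=0\}$, and write $G(x,y)\ge0$ for the gain at $h_0=(x,y)$. Constants $C$ depend only on $d$, $K$ and the $\nu_i$.

\emph{Step 1: a prior.} For large $R$, set
\[
\epsilon=R^{-m-1},\qquad p=d/2+\epsilon,\qquad\pi_0(x)=(1+|x|/R)^{-p}.
\]
Since $p\ge m-2+\epsilon$, splitting the integral at $|x|=R$ gives
\begin{equation}\label{eq:int}
\int\pi_0(x)(1+|x|)^{-2}dx\le CR^m/\epsilon .
\end{equation}
Fix a smooth compactly supported $\chi:\R^m\to[0,1]$ equal to one on the unit ball, and put $\pi_t(x)=\pi_0(x)\chi(tx)^2$ for $0<t\le1$. Let $\bar\pi_t=\pi_t*\varphi$, where $\varphi$ is the standard Gaussian density. Let $\eta_L(y)^2$ be the dilation, to the ball $|y|\le L$, of a fixed probability density with a smooth square root supported in the unit ball.

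We repeat the computation \eqref{eq:bayes} without rescaling, and maximize over the $y$-component of $g$. This gives
\begin{equation}\label{eq:blyth}
\iint G\,\pi_t\,\eta_L^2\le\frac{C}{L^2}\int\pi_t+\E\int\Phi_t\,dx,
\end{equation}
where
\[
\Phi_t(x)=\max_{w\in\cW,\ |z|\le\zeta}\Big\{2W\ip{z-x}{\nabla\bar\pi_t}-\big(W^2|z-x|^2+d\,v(w)\big)\bar\pi_t\Big\}.
\]
As in \eqref{eq:dom}, uniformly in $0\le t\le1$,
\begin{equation}\label{eq:dom2}
0\le\Phi_t\le|\nabla\bar\pi_t|^2/\bar\pi_t\le4|\nabla\sqrt{\pi_t}|^2*\varphi\le C\big(\pi_0(1+|\cdot|)^{-2}\big)*\varphi .
\end{equation}
By \eqref{eq:int} and dominated convergence, $\E\int\Phi_t\to\E\int\Phi_0$ as $t\to0$.

\emph{Step 2: $\E\int\Phi_0\to0$ as $R\to\infty$.} Let $Z$ be standard Gaussian in $\R^m$, and put $\varrho=(R+|x|)/(R+|x+Z|)$. Then $\varrho\le1+|Z|$ and $|\varrho-1|\le|Z|(1+|Z|)/(R+|x|)$. Hence $\E\varrho^p$ and $\E\varrho^{p+1}$ are both $1+O(1/(R+|x|))$, uniformly in $x$. For large $R$ it follows that
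\begin{equation}\label{eq:loggrad}
|\nabla\log\bar\pi_0(x)|\le\frac{p}{R+|x|}\cdot\frac{\E\varrho^{p+1}}{\E\varrho^p}\le\frac{p}{R/2+|x|}.
\end{equation}
Put $r_\zeta=2\zeta+\sqrt{8dC_\nu}$. We split $\E\int\Phi_0$ into three parts.
\begin{itemize}
\item The event $\zeta>R/2$ has probability at most $Ce^{-R^2/C}$. By \eqref{eq:int} and \eqref{eq:dom2}, it contributes $o(1)$.
\item On $|x|\le r_\zeta$, the bounds \eqref{eq:dom2}, \eqref{eq:loggrad} and $\bar\pi_0\le1$ give $\Phi_0\le(2p/R)^2$. This part contributes $O(R^{-2})$.
\item If $\zeta\le R/2$ and $|x|>r_\zeta$, then $|z-x|\,|\nabla\log\bar\pi_0|\le p$ and $|z-x|^2-dC_\nu\ge|x|^2/8$. Using $v\ge W-C_\nu W^2$ and $2p-d=2\epsilon$, we obtain
\[
\Phi_0\le\bar\pi_0\max_W\{2\epsilon W-W^2|x|^2/8\}=8\epsilon^2\bar\pi_0/|x|^2 .
\]
Since $\E(1+|x+Z|)^{-2}\le C(1+|x|)^{-2}$, the bound \eqref{eq:int} also holds for $\bar\pi_0$. This part therefore contributes at most $C\epsilon R^m=C/R$.
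\end{itemize}

\emph{Step 3: conclusion.} Fix $\sigma>0$ and $\varepsilon'>0$. Choose $R$ large, then $t$ small, and then $L$ large. In this way $\pi_t\ge1/2$ on $|x|\le\sigma$, and the right side of \eqref{eq:blyth} is at most $\varepsilon'/2$. Since $G\ge0$,
\begin{equation}\label{eq:small}
\int_{|x|\le\sigma}\int G\,\eta_L^2\,dy\,dx\le\varepsilon' .
\end{equation}
The choice of $L$ does not depend on where the sources lie in $\{x=0\}$.

If $K=1$, there is no $y$, and we may put the origin at $h_1$. Then \eqref{eq:small} holds for all $\sigma$ and $\varepsilon'$, so the continuous function $G$ vanishes identically.

For general $K$, choose $\sigma\in(0,1)$ with $d\sigma+\sigma^2\le\varepsilon$, and choose $\varepsilon'<\varepsilon\operatorname{vol}\{|x|\le\sigma\}$. Put $\alpha_i=\nu_i/\sum_j\nu_j$. Take points $a_i$ that affinely span $\{x=0\}$ and satisfy $\sum_i\alpha_ia_i=0$. There is a linear map $y\mapsto u(y)\perp\one$ with $\sum_iu_i(y)a_i=(0,y)$. Set $h_i=\Lambda a_i$ and
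\[
w=(1-\sigma)P\big(\alpha+u(y)/\Lambda\big).
\]
The point $(1-\sigma)P\alpha$ is interior to $\cW$. For large $\Lambda$, we thus have $w\in\cW$ for all $|y|\le L$. At $h_0=(x,y)$ we have $|\Delta w|=W|x|$. Hence $\Gq\ge d(1-\sigma)P-\sigma^2\ge dP-\varepsilon$ on the whole set $\{|x|\le\sigma,\ |y|\le L\}$. By \eqref{eq:small}, some point of this set has $G\le\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:plug}}\label{app:plug}

Apply Lemma~\ref{lem:key} with $\rho=0$ and $c=\tau$. Since $|g|^2\le\tau W/2$ and $v\le W$, we get $G_1\ge2\tau(1/4-\delta)\E W$. Thus the rule is safe if $\delta\le1/4$.

Conversely, choose affinely independent $a_1,\dots,a_K\in\operatorname{span}(e_2,\dots,e_K)$ with sum zero, and set $h_i=Ra_i$ and $h_0=Re_1$. By Stein's identity,
\[
G_1=\E\big[2\tr(V\cJ)-|g|^2-\tau v(w)\big],
\]
and the integrand is bounded. We may therefore restrict to the event on which $|X-h_0|$ and all $|Y_i-h_i|$ are at most $\sqrt R$, at a cost of $o(R^{-2})$.

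On this event, $D/R$ converges uniformly to the full-rank matrix with columns $a_i-e_1$. The unconstrained maximizer $w=\frac\tau2(D^TD)^{-1}\one$ satisfies $R^2w\to\frac{\tau}{2K}\one$, so it is interior to $\cW$ for large $R$. It follows that $Rg\to-\frac\tau2e_1$, that $DM\one=2g/\tau$, and that $DMD^T$ converges to the projection onto $\operatorname{span}(e_1,\dots,e_K)$. By \eqref{eq:jac},
\[
R^2G_1\to\frac\tau2\Big(2\tau(1-\delta)-\frac\tau2-\tau\Big)=\tau^2\Big(\frac14-\delta\Big),
\]
which is negative if $\delta>1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lan}}\label{app:lan}

\emph{Step 1: an expansion that is uniform in the quantities.} Realize each subset as the first $n_i$ elements of an independent uniform permutation of source $i$. The permuted sample is still i.i.d. By (A1), $e(x)=\ell(\cdot,x)-\cL$ is a bounded element of the Sobolev Hilbert space of order $r$ on the ball, and this space embeds in $C^3$. By (A3), the mean of $e$ under each task has norm $O(N_0^{-1/2})$. Doob's inequality, together with the fourth-moment bound for sums of bounded independent Hilbert-space variables, gives
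\[
\E\max_{n\le N_i}\Big\|\sum_{j\le n}e(x_{ij})\Big\|^4=O(N_0^2).
\]
Thus, simultaneously for all quantities or weights, the training objective differs from $\cL$ by at most $\epsilon_N$ in $C^3$, where $\E\epsilon_N^4=O(N_0^{-2})$.

By (A2) and compactness, $\cL(\theta)-\cL(\theta_*)\ge c_1|\theta-\theta_*|^2$ on $\Theta$ for some $c_1>0$. Comparing the objective at $\hat\theta$ and $\theta_*$ gives $|\hat\theta-\theta_*|\le\epsilon_N/c_1$. With probability tending to one, $\hat\theta$ is interior, and a Taylor expansion of its first-order condition gives
\[
H^{1/2}(\hat\theta-\theta_*)=(\text{mean of $\psi$ over the training set})+O(\epsilon_N^2).
\]
The same argument for $\cL_0$ shows that its minimizer $\theta_0$ is eventually interior and satisfies $\sqrt{N_0}H^{1/2}(\theta_0-\theta_*)\to h_0$. Expanding $\cL_0$ at $\theta_0$ gives
\[
2N_0\cE=\big|\sqrt{N_0}H^{1/2}(\hat\theta-\theta_*)-h_0\big|^2+o_P(1),\qquad\cE\le C|\hat\theta-\theta_0|^2 .
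\]
In particular, $N_0\cE$ is uniformly integrable. Both statements also hold for an average of $B$ fits.

\emph{Step 2: the subsampling noise.} Let $\bar\psi_i$ be the mean of $\psi$ over all samples of task $i$. Put $X_N=\sqrt{N_0}\bar\psi_0$ and $Y_{N,i}=\sqrt{N_0}\bar\psi_i$. By the central limit theorem, these converge jointly in law to $X$ and $Y_i$. Define $D_N$ accordingly, and let $w_N$ be the chosen shares. The training mean of $\psi$, multiplied by $\sqrt{N_0}$, equals
\[
X_N+D_Nw_N+Z_N,\qquad Z_N=\frac{\sqrt{N_0}}{N_0+s}\sum_{i=1}^K\sum_{j\le n_i}\big(\psi(x_{ij})-\bar\psi_i\big).
\]

We use the following form of the finite-population central limit theorem. Suppose that uniformly bounded populations of size $N$ have covariances tending to $V$, and that $n/N\to u\in[0,1]$. Then the centered sum of a simple random sample of size $n$, divided by $\sqrt N$, converges in law to $\cN(0,u(1-u)V)$. This follows from \cite{hajek} for $0<u<1$, and from Chebyshev's inequality at the endpoints.

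The empirical covariances of $\psi$ converge in probability to $V$. By a subsequence argument, the characteristic function of $Z_N$, given the data and the quantities, differs pointwise by $o_P(1)$ from that of $\cN(0,v(w_N)V)$. Here $v$ is computed with $\nu_i=N_i/N_0$. Averaging $B$ conditionally independent copies divides the covariance by $B$, and weighting has $Z_N=0$.

Consequently, whenever $(X_N,Y_N,w_N)$ converges in law to some $(X,Y,w)$, we have $2N_0\E\cE\to\E|\hat h-h_0|^2$, with $\hat h$ as in \eqref{eq:est}. This proves (i).

\emph{Step 3: proof of (ii).} Step 1 applies to the separate fits as well. Hence $\hat H\to H$ and $\hat V\to V$ in probability, and the matrix used by Algorithm~\ref{alg} is $D_N+o_P(1)$. Parametrize $\cW$ by the fractions $n_i/N_i\in[0,1]$. Then \eqref{eq:rule} maximizes a jointly continuous function over a fixed cube, and the limiting maximizer is almost surely unique by Lemma~\ref{lem:key}. The maximizer is therefore continuous in $(D,\nu,c)$ at almost every limit point. Rounding changes the shares by $O(1/N_0)$. The continuous mapping theorem, Step 2 and Theorem~\ref{thm:main} now give (ii).

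\emph{Step 4: proof of (iii).} When all tasks equal $P_*$, the sequence $(X_N,Y_N,w_N)$ is tight. Choose a subsequence along which it converges in law. Define the rule as the conditional law of $w$ given $(X,Y)$ in this limit.

Write $\nu_0=1$ and $Y_{N,0}=X_N$. For canonical tasks, the log-likelihood ratio against $P_*$ is
\[
\sum_{i=0}^K\nu_i\Big(h_i^TV^{-1}Y_{N,i}-\tfrac12h_i^TV^{-1}h_i\Big)+o_P(1).
\]
The exponential of its limit has mean one. By Le Cam's third lemma~\cite[Theorem 6.6]{vdv}, the triple converges under these tasks, along the same subsequence, to the previous limit law tilted by this exponential. The tilt depends only on $(X,Y)$. It shifts their means to $h$ and leaves the conditional law of $w$ unchanged. Step 2 completes the proof. \qed

\section{A Discussion of the Limitations}

\begin{itemize}
\item \textbf{Regime.} The Gaussian results hold for every $d$ and $K$. Theorem~\ref{thm:lan} keeps $d$ and $K$ fixed, assumes nearby tasks, and controls the error up to $o(1/N_0)$. It does not cover overparameterized networks, and we report no experiments.
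\item \textbf{The quantity oracle.} We determine $\Gamma_\beta$ exactly. For $\Gamma^{\mathrm{qt}}$, we determine when it vanishes, when it tends to one, and its value within a factor of four. Its exact value remains open.
\item \textbf{Sampling method.} The threshold $2K+3$ concerns uniformly drawn subsets. A method that selects individual samples can reduce the subsampling noise. For $V=I$ and $d\ge2$, no estimator in the Gaussian model can exceed the fraction $\Gamma_0$.
\end{itemize}

\end{document}
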